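\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Etot}{\mathcal E_{\mathrm{tot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Short Proofs for Discrete-Time Major-Minor Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Major-minor mean field games (M3FGs) describe a large population of small players who interact with one influential player. In discrete time, the model rests on a theorem of Cui et al.\ (2024): the finite game converges to the M3FG at rate $\mathcal O(1/\sqrt N)$, uniformly over Lipschitz policies. However, the limiting mean field is random, and the existing proof handles this by an induction over families of test functions. We replace that induction by one scalar inequality. Each player, including the major one, is coupled with a copy in the limit model, and the largest probability that a player differs from her copy obeys a linear recursion. This proves the theorem under its original assumptions, with an explicit constant. We also give a short proof of the same authors' convergence theorem for fictitious play, which treats major and minor players by a single differentiation.
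\end{abstract}

\section{Introduction}
Mean field games \citep{huang2006,lasry2007} make large stochastic games tractable by replacing the population with its state distribution, the mean field (MF). This replacement is justified by propagation of chaos, i.e.\ by the convergence of the finite game to the limit model. A major player complicates the matter. Her randomness does not average out, so the limiting MF is random. She also reacts to the population, so her trajectory has different laws in the finite game and in the limit, and it cannot be treated as a noise common to both.

For discrete-time major-minor mean field games (M3FGs), propagation of chaos is Theorem~1 of \citet{cui2024}. Their proof first shows that the MF transition operator is Lipschitz. It then compares the empirical MF with its one-step prediction and splits the error into four terms. The last term is pulled back through four nested Lipschitz functions, so that an induction hypothesis on all equi-Lipschitz families applies. We know of no simpler proof of this theorem in the literature. \citet{cuifabian2024} give a cooperative counterpart, and \citet{mondal2023} treat a shared global state by a telescoping argument with sums over its trajectories.

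A different tradition compares each particle with an independent copy driven by the limit \citep{sznitman1991}. It has been applied to major players in diffusion models, where the two systems can share their Brownian motions \citep{nourian2013,carmona2016}. In discrete time, the argument closest to ours is that of \citet[Theorem~2.1]{motte2022}, which concerns exogenous common noise, open-loop controls, and dynamics given as functions of noise variables. Related couplings appear in \citet{cont2025} and \citet{vuckovic2026}, and \citet{langner2024} use maximal couplings for mean field games under model uncertainty.

In this work, we show that Sznitman's method, run with maximal couplings, proves the theorem of \citet{cui2024} in full. Both tools are classical. Our observation is that the major player needs no separate analysis if she is coupled like everyone else and the error is measured by the largest mismatch probability among all $N+1$ players. One inequality then covers states and actions of major, minor and deviating players alike. The proof needs no continuity of the MF transition operator, no one-step prediction and no induction over test functions, and its only variance computation concerns players who do not interact. We then turn to Theorem~2 of \citet{cui2024}, on fictitious play, and reduce it to a gap function identity in the manner of \citet{hofbauer2009}. Their third theorem, on discretizing the simplex, is a separate matter that we do not revisit. All proofs are self-contained.

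\section{Major-Minor Mean Field Games}
We first recall the model of \citet{cui2024}.

\textit{Notation: We write $\mathcal P(\mathcal S)$ for the distributions on a finite set $\mathcal S$, $\lVert\cdot\rVert$ for the $L_1$ norm, $\mathbf 1_x$ for the point mass at $x$, and $[N]=\{1,\ldots,N\}$. Distinct points of a finite set are at distance $1$, and the distance $d$ on a product is the maximum over its coordinates.}

\subsection{Finite Player Game}
The minor players $i\in[N]$ have finite state and action spaces $\mathcal X,\mathcal U$, and the major player $i=0$ has finite spaces $\mathcal X^0,\mathcal U^0$. Time ranges over $\mathcal T=\{0,\ldots,T-1\}$. The initial states are independent, with law $\mu_0$ for minor players and $\mu^0_0$ for the major player. Given policies $\pi^1,\ldots,\pi^N\in\Pi$ and $\pi^0\in\Pi^0$, the game evolves by
\begin{subequations}\label{eq:finite}
\begin{align}
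u^{i,N}_t&\sim\pi^i_t(x^{i,N}_t,x^{0,N}_t,\mu^N_t), &
x^{i,N}_{t+1}&\sim P(x^{i,N}_t,u^{i,N}_t,x^{0,N}_t,u^{0,N}_t,\mu^N_t),\quad i\in[N],\\
u^{0,N}_t&\sim\pi^0_t(x^{0,N}_t,\mu^N_t), &
x^{0,N}_{t+1}&\sim P^0(x^{0,N}_t,u^{0,N}_t,\mu^N_t),
\end{align}
\end{subequations}
where $\mu^N_t=\frac1N\sum_{i=1}^N\mathbf 1_{x^{i,N}_t}$ is the empirical MF. Simultaneous draws of different players are independent given the past. The objectives are
\[
J^i_N=\E\sum_{t\in\mathcal T}r(x^{i,N}_t,u^{i,N}_t,x^{0,N}_t,u^{0,N}_t,\mu^N_t),\qquad
J^0_N=\E\sum_{t\in\mathcal T}r^0(x^{0,N}_t,u^{0,N}_t,\mu^N_t).
\]

\begin{definition}
A profile in $\Pi^N\times\Pi^0$ is an $\varepsilon$-Nash equilibrium if no player gains more than $\varepsilon$ by switching alone to another policy of her class.
\end{definition}

\subsection{Mean Field Game}
In the limit model, the population uses $\pi$, the major player uses $\pi^0$, and one minor player uses $\hat\pi$. Starting from the MF $\mu_0$ and from independent $x_0\sim\mu_0$, $x^0_0\sim\mu^0_0$,
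\begin{subequations}\label{eq:limit}
\begin{align}
u_t&\sim\hat\pi_t(x_t,x^0_t,\mu_t),\qquad x_{t+1}\sim P(x_t,u_t,x^0_t,u^0_t,\mu_t),\label{eq:minor}\\
u^0_t&\sim\pi^0_t(x^0_t,\mu_t),\qquad\quad\ x^0_{t+1}\sim P^0(x^0_t,u^0_t,\mu_t),\label{eq:major}\\
\mu_{t+1}&=\sum_{x,u}\mu_t(x)\,\pi_t(u\mid x,x^0_t,\mu_t)\,P(x,u,x^0_t,u^0_t,\mu_t).\label{eq:mf}
\end{align}
\end{subequations}
The objectives become
\[
J(\hat\pi,\pi,\pi^0)=\E\sum_{t\in\mathcal T}r(x_t,u_t,x^0_t,u^0_t,\mu_t),\qquad
J^0(\pi,\pi^0)=\E\sum_{t\in\mathcal T}r^0(x^0_t,u^0_t,\mu_t).
\]

\begin{definition}
The minor and major exploitabilities of $(\pi,\pi^0)$ are
\[
\mathcal E=\sup J(\cdot,\pi,\pi^0)-J(\pi,\pi,\pi^0),\qquad
\mathcal E^0=\sup J^0(\pi,\cdot)-J^0(\pi,\pi^0).
\]
If both vanish, the pair is a major-minor mean field Nash equilibrium (M3FNE).
\end{definition}

\section{Theoretical Analysis}
We now state the main theorem and its consequences. Assumptions and results are numbered as in \citet{cui2024}.

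\paragraph{Continuity assumptions.}
By passing to the maximum of the individual constants, we may use one Lipschitz constant $L$ for all kernels and policies.

\begin{assumption}\label{ass:P}
Both $P$ and $P^0$ are $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:r}
Both $r$ and $r^0$ are $L_r$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:pi}
For every $\pi\in\Pi$, $\pi^0\in\Pi^0$ and $t\in\mathcal T$, the maps $\pi_t$ and $\pi^0_t$ are $L$-Lipschitz.
\end{assumption}

\paragraph{Propagation of chaos.}
Run \eqref{eq:finite} under $((\hat\pi,\pi,\ldots,\pi),\pi^0)$ and \eqref{eq:limit} under $(\hat\pi,\pi,\pi^0)$, and set
\[
Z^N_t=(x^{1,N}_t,u^{1,N}_t,x^{0,N}_t,u^{0,N}_t,\mu^N_t),\qquad
Z_t=(x_t,u_t,x^0_t,u^0_t,\mu_t),\qquad
\varepsilon_N=\sqrt{\frac{|\mathcal X|}{N}}+\frac2N .
\]

\begin{theorem}\label{thm:chaos}
Let Assumptions~\ref{ass:P} and \ref{ass:pi} hold. For every $N\ge1$ and $(\hat\pi,\pi,\pi^0)\in\Pi\times\Pi\times\Pi^0$, the two systems can be realized on one probability space so that
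\begin{equation}\label{eq:strong}
\E d(Z^N_t,Z_t)\le 2(2+L)^{2t+1}\varepsilon_N\qquad\text{for all }t\in\mathcal T.
\end{equation}
In particular, for every $t\in\mathcal T$ and every family $\mathcal F$ of $L_{\mathcal F}$-Lipschitz real functions on $\mathcal X\times\mathcal U\times\mathcal X^0\times\mathcal U^0\times\mathcal P(\mathcal X)$,
\begin{equation}\label{eq:weak}
\sup_{\hat\pi,\pi,\pi^0}\ \sup_{f\in\mathcal F}\ \bigl|\E f(Z^N_t)-\E f(Z_t)\bigr|
\le 2L_{\mathcal F}(2+L)^{2t+1}\varepsilon_N=\mathcal O(1/\sqrt N).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:chaos}. The rate in \eqref{eq:weak} is the statement of \citet{cui2024}. The coupling adds the explicit constant, which does not involve the sizes of $\mathcal U$, $\mathcal X^0$ or $\mathcal U^0$. Taking functions that ignore their first two arguments gives the version for the major player.

\begin{corollary}\label{cor:major}
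Under Assumptions~\ref{ass:P} and \ref{ass:pi}, the bound \eqref{eq:weak} also holds for $(x^{0,N}_t,u^{0,N}_t,\mu^N_t)$ and $(x^0_t,u^0_t,\mu_t)$, with $L_{\mathcal F}$-Lipschitz functions on $\mathcal X^0\times\mathcal U^0\times\mathcal P(\mathcal X)$.
\end{corollary}

\paragraph{Approximate Nash equilibrium.}
Taking the rewards as test functions transfers equilibria to the finite game, see Appendix~\ref{app:nash}.

\begin{corollary}\label{cor:nash}
Let Assumptions~\ref{ass:P}--\ref{ass:pi} hold, and let $\eta_N=2TL_r(2+L)^{2T-1}\varepsilon_N=\mathcal O(1/\sqrt N)$. If $(\pi,\pi^0)$ is an M3FNE, then $((\pi,\ldots,\pi),\pi^0)$ is a $2\eta_N$-Nash equilibrium.
\end{corollary}

\section{Fictitious Play}
The second theorem of \citet{cui2024} concerns fictitious play (FP) and is independent of the first. Its original proof extends that of \citet{perrin2020}: it derives differential equations for the averaged policies, and then expands the minor and major exploitabilities separately. We instead collect both players in one occupation vector, so that no policy is ever differentiated. Such vectors go back to \citet{manne1960} and, for histories, to the sequence form \citep{stengel1996}. The Lyapunov computation is that of \citet{hofbauer2009} for stable games, and \citet[Appendix~C]{perolat2021} use a version of it for several minor populations.

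\paragraph{The process.}
As in \citet{cui2024}, the kernels in this section do not depend on the MF, and the players may use all policies $\pi(u\mid x,h)$ and $\pi^0(u^0\mid h)$ based on the major history $h=(x^0_{0:t},u^0_{0:t-1})$, $t\in\mathcal T$. Let $x^0_h$ be the last state of $h$, let $p_h$ be the probability of $h$, and let $\mu_h$ be the MF after $h$. With
\[
m_h(x,u)=\mu_h(x)\,\pi(u\mid x,h),\qquad q_h(u^0)=p_h\,\pi^0(u^0\mid h),
\]
these are given for all histories by the recursion
\begin{equation}\label{eq:flow}
\begin{aligned}
\mu_{(x^0)}&=\mu_0, &\qquad \mu_{(h,u^0,y^0)}&=\sum_{x,u}m_h(x,u)\,P(x,u,x^0_h,u^0),\\
p_{(x^0)}&=\mu^0_0(x^0), & p_{(h,u^0,y^0)}&=q_h(u^0)\,P^0(y^0\mid x^0_h,u^0).
\end{aligned}
\end{equation}
Thus $\mu$ and $m$ depend only on $\pi$, while $p$ and $q$ depend only on $\pi^0$.

A continuous-time FP process is a measurable family of policy pairs $(\pi^{BR,s},\pi^{0,BR,s})_{s\ge0}$, with averages
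\begin{equation}\label{eq:avg}
\bar\pi^\tau(u\mid x,h)=\frac{\int_0^\tau m^{BR,s}_h(x,u)\,ds}{\int_0^\tau\mu^{BR,s}_h(x)\,ds},\qquad
\bar\pi^{0,\tau}(u^0\mid h)=\frac{\int_0^\tau q^{BR,s}_h(u^0)\,ds}{\int_0^\tau p^{BR,s}_h\,ds},
\end{equation}
such that $\pi^{BR,\tau}$ maximizes $J(\cdot,\bar\pi^\tau,\bar\pi^{0,\tau})$ and $\pi^{0,BR,\tau}$ maximizes $J^0(\bar\pi^\tau,\cdot)$ for all $\tau\ge1$. Where a denominator vanishes, the policy is arbitrary. We write $\mu^\tau_h$, $p^\tau_h$, $\mathcal E(\tau)$, $\mathcal E^0(\tau)$ for the quantities belonging to the averages, and $\Etot=\mathcal E+\mathcal E^0$.

\paragraph{Convergence.}
Call $\tau>1$ \emph{regular} if, at $\tau$, the integrals in \eqref{eq:avg} have their integrands as derivatives, and $\Etot$ and all rewards evaluated at $\mu^\tau_h$ are differentiable in $\tau$. \citet{cui2024} take this differentiability as given for every $\tau$ (see their Appendix~A and its footnote). Their remaining hypotheses are as follows.

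\begin{assumption}\label{ass:fp}
\leavevmode
\begin{enumerate}[(a)]
\item Neither $P$ nor $P^0$ depends on $\mu$.
\item The rewards split as $r=\tilde r(x,x^0,u)+\bar r(x,x^0,\mu)$ and $r^0=\tilde r^0(x^0,u^0)+\bar r^0(x^0,\mu)$.
\item For all $x^0,\mu,\mu'$, all histories $h$ and all regular $\tau$,
\[
\sum_x\bigl(\mu(x)-\mu'(x)\bigr)\bigl(\bar r(x,x^0,\mu)-\bar r(x,x^0,\mu')\bigr)\le0,\qquad
\frac{dp^\tau_h}{d\tau}\cdot\frac{d}{d\tau}\bar r^0(x^0_h,\mu^\tau_h)\le0 .
\]
\item For $\tau\ge1$, $\ \tilde{\mathcal E}(\tau)\coloneqq J(\pi^{BR,\tau},\bar\pi^\tau,\pi^{0,BR,\tau})-J(\bar\pi^\tau,\bar\pi^\tau,\pi^{0,BR,\tau})\le\mathcal E(\tau)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:fp}
Along any FP process satisfying Assumption~\ref{ass:fp}, we have at every regular $\tau$
\[
\frac{d}{d\tau}\Etot(\tau)\le-\frac1\tau\Etot(\tau).
\]
If every $\tau>1$ is regular, then $\tau\Etot(\tau)$ is nonincreasing on $(1,\infty)$, and so $\Etot(\tau)=\mathcal O(1/\tau)$. Under Assumption~\ref{ass:r}, the same conclusion holds without any differentiability hypothesis.
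\end{theorem}

The proof is in Appendix~\ref{app:fp}. The last sentence of the theorem is an addition to the original statement, and allows best responses that jump.

\section{Conclusion and Discussion}
Propagation of chaos for discrete-time M3FGs follows from a variance bound for independent players and one linear recursion. The convergence of FP follows from one derivative, whose three error terms match the three inequalities in Assumption~\ref{ass:fp}. Some limitations of the original results remain. The constant in Theorem~\ref{thm:chaos} grows exponentially in time, and discontinuous policies are not covered. Moreover, two of the conditions in Assumption~\ref{ass:fp} refer to the FP trajectory, and it would be useful to have broad criteria for them in terms of the game alone.

\appendix

\section{Propagation of Chaos}\label{app:chaos}
\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
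Fix $N$ and $(\hat\pi,\pi,\pi^0)$.

\medskip\noindent\textbf{Step 1: Copies in the limit model.}
Let $(x^1_t,u^1_t)=(x_t,u_t)$, and add minor players $(x^i_t,u^i_t)$, $i=2,\ldots,N$, to system \eqref{eq:limit}. They start independently from $\mu_0$ and follow \eqref{eq:minor} with independent draws and with $\pi$ in place of $\hat\pi$. No individual minor player appears in \eqref{eq:major} or \eqref{eq:mf}. Hence, given the whole major trajectory, $(\mu_t)$ is deterministic and the minor players are independent Markov chains. For $i\ge2$, the forward equation of the chain is \eqref{eq:mf}, so $x^i_t$ has conditional law $\mu_t$.

The conditional mean of $\bar\mu_t=\frac1N\sum_{i=1}^N\mathbf 1_{x^i_t}$ is therefore within $2/N$ of $\mu_t$. The conditional variances of its $|\mathcal X|$ coordinates sum to at most $1/N$, since each player contributes at most $1/N^2$. By the Cauchy--Schwarz inequality,
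\begin{equation}\label{eq:lln}
\E\lVert\bar\mu_t-\mu_t\rVert\le\sqrt{|\mathcal X|/N}+2/N=\varepsilon_N .
\end{equation}

\medskip\noindent\textbf{Step 2: The coupling.}
Two laws $\nu,\nu'$ on a finite set have a \emph{maximal coupling}, whose outcomes differ with probability $\delta=\frac12\lVert\nu-\nu'\rVert$. It puts the mass $\min(\nu,\nu')$ on the diagonal and, if $\delta>0$, adds $(\nu-\nu')^+\otimes(\nu'-\nu)^+/\delta$.

Give each player $i\in\{0,\ldots,N\}$ the same initial state in \eqref{eq:finite} and in the enlarged system \eqref{eq:limit}. Advance both systems in rounds, where round $2t+1$ draws the actions at time $t$ and round $2t+2$ draws the states at time $t+1$. In each round, given the joint past and independently across players, draw each player's two outcomes from the maximal coupling of the two prescribed laws. Within either system, the draws are then conditionally independent and have the prescribed laws. So each system keeps its distribution, and \eqref{eq:lln} remains valid.

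\medskip\noindent\textbf{Step 3: The recursion.}
Call a player \emph{split} once any of her states or actions has differed between the two systems, and let
\[
\alpha_k=\max_{0\le i\le N}\mathbb P(\text{player $i$ is split after round }k),\qquad
\beta_k=2\alpha_k+\varepsilon_N .
\]
Then $\alpha_0=0$. Only split minor players contribute to $\lVert\mu^N_t-\bar\mu_t\rVert$, each at most $2/N$. Thus \eqref{eq:lln} gives
\begin{equation}\label{eq:field}
\E\lVert\mu^N_t-\mu_t\rVert\le\beta_k\qquad\text{for }k\ge2t .
\end{equation}
Round $k+1$ uses the MFs at time $t=\lfloor k/2\rfloor$. If neither player $i$ nor player $0$ is split after round $k$, then the two laws prescribed for player $i$ differ only through the arguments $\mu^N_t$ and $\mu_t$. By Assumptions~\ref{ass:P} and \ref{ass:pi}, she then splits with conditional probability at most $\frac L2\lVert\mu^N_t-\mu_t\rVert$. A union bound and \eqref{eq:field} yield
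\[
\alpha_{k+1}\le2\alpha_k+\tfrac L2\beta_k .
\]
Hence $\beta_{k+1}\le4\alpha_k+L\beta_k+\varepsilon_N\le(2+L)\beta_k$, and so $\beta_k\le(2+L)^k\varepsilon_N$.

Finally, let $k=2t+1$. Unless player $0$ or $1$ is split after round $k$, the vectors $Z^N_t$ and $Z_t$ agree except in the MF coordinate. By \eqref{eq:field},
\[
\E d(Z^N_t,Z_t)\le2\alpha_k+\beta_k\le2\beta_k\le2(2+L)^{2t+1}\varepsilon_N .
\]
This is \eqref{eq:strong}. The bound does not depend on the policies, and $|f(Z^N_t)-f(Z_t)|\le L_{\mathcal F}\,d(Z^N_t,Z_t)$ for all $f\in\mathcal F$, which gives \eqref{eq:weak}.
\end{proof}

\section{Approximate Nash Property}\label{app:nash}
\begin{proof}[Proof of Corollary~\ref{cor:nash}]
Apply \eqref{eq:weak} to $r$ and $r^0$ and sum over $t$. For every triple in $\Pi\times\Pi\times\Pi^0$, this gives $|J^1_N-J|\le\eta_N$ and $|J^0_N-J^0|\le\eta_N$. A unilateral deviation of player $1$ or of the major player therefore gains at most $2\eta_N$ more in the finite game than in the limit, where its gain is nonpositive. The other minor players are covered by symmetry.
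\end{proof}

\section{Continuous Time Fictitious Play}\label{app:fp}
\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Let $K$ be the set of vectors $z=(m,q)$ generated by policy pairs.

\medskip\noindent\textbf{Step 1: FP averages occupation vectors.}
With $\mu_h=\sum_um_h(\cdot,u)$ and $p_h=\sum_{u^0}q_h(u^0)$, the equations \eqref{eq:flow} are linear in $z$. Every $z\in K$ is a nonnegative solution. Conversely, every nonnegative solution is generated by the quotient policies $m_h/\mu_h$ and $q_h/p_h$, by induction on the length of $h$. So $K$ is a compact convex polytope. If $b^s\in K$ is the vector of $(\pi^{BR,s},\pi^{0,BR,s})$, then
\[
z^\tau=\frac1\tau\int_0^\tau b^s\,ds
\]
lies in $K$ and is generated by its quotient policies, which are \eqref{eq:avg}. At regular $\tau$, we have $\tau\dot z^\tau=b^\tau-z^\tau$.

\medskip\noindent\textbf{Step 2: The total exploitability is a gap function.}
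For $(\pi,\pi^0)$ with vector $z$, let
\[
R_h(x,u)=\tilde r(x,x^0_h,u)+\bar r(x,x^0_h,\mu_h),\qquad
R^0_h(u^0)=\tilde r^0(x^0_h,u^0)+\bar r^0(x^0_h,\mu_h).
\]
By Assumption~\ref{ass:fp}(a) and (b), conditioning on the major history gives, for deviations with vectors $\hat m$ and $\hat q$,
\begin{equation}\label{eq:linear}
J(\hat\pi,\pi,\pi^0)=\sum_hp_h\langle R_h,\hat m_h\rangle,\qquad
J^0(\pi,\hat\pi^0)=\sum_h\langle R^0_h,\hat q_h\rangle .
\end{equation}
Set $F(z)=\bigl((p_hR_h)_h,(R^0_h)_h\bigr)$ and $F^\tau=F(z^\tau)$. Since $\hat m$ and $\hat q$ can be chosen independently,
\begin{equation}\label{eq:gap}
\Etot(\tau)=\max_{y\in K}\langle F^\tau,y-z^\tau\rangle=\langle F^\tau,b^\tau-z^\tau\rangle\qquad(\tau\ge1).
\end{equation}

\medskip\noindent\textbf{Step 3: One derivative.}
Fix a regular $\tau$. By \eqref{eq:gap}, the function $s\mapsto\Etot(s)-\langle F^s,b^\tau-z^s\rangle$ is nonnegative and vanishes at $s=\tau$, so its derivative there is zero. Dropping the superscript $\tau$, we obtain
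\[
\frac{d}{d\tau}\Etot=\langle\dot F,b-z\rangle-\langle F,\dot z\rangle
=\tau\langle\dot F,\dot z\rangle-\frac1\tau\Etot .
\]
As $\dot R_h$ and $\dot R^0_h$ do not depend on the action, the product rule gives
\[
\langle\dot F,\dot z\rangle
=\sum_h\dot p_h\langle R_h,\dot m_h\rangle
+\sum_hp_h\sum_x\dot\mu_h(x)\frac{d}{d\tau}\bar r(x,x^0_h,\mu_h)
+\sum_h\dot p_h\frac{d}{d\tau}\bar r^0(x^0_h,\mu_h).
\]
By \eqref{eq:linear} and Assumption~\ref{ass:fp}(d), the first sum equals
\[
\tau^{-2}\sum_h(p^{BR}_h-p_h)\langle R_h,m^{BR}_h-m_h\rangle=\tau^{-2}(\tilde{\mathcal E}-\mathcal E)\le0 .
\]
The second sum is nonpositive by the first inequality in Assumption~\ref{ass:fp}(c): apply it to $\mu^s_h$ and $\mu^\tau_h$, divide by $(s-\tau)^2$ and let $s\to\tau$. The third sum is nonpositive by the second inequality in (c). This proves the differential inequality, that is, $\frac{d}{d\tau}(\tau\Etot)\le0$ at regular $\tau$.

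If every $\tau>1$ is regular, then $\tau\Etot$ is nonincreasing by the mean value theorem. Under Assumption~\ref{ass:r}, the map $F$ is Lipschitz on $K$. Since $z^\tau$ is Lipschitz on $[1,\infty)$, so are the rewards along the process and, by \eqref{eq:gap}, $\Etot$. Then almost every $\tau$ is regular by Lebesgue's differentiation theorems, and $\tau\Etot$ is locally absolutely continuous, so it is again nonincreasing.
\end{proof}

\end{document}
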